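# The Exact Cost of Fixed Delays in Gossip-Based Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fixed link delays slow down DT-GO, the decentralized stochastic gradient method of Ortega and Jafarkhani for directed networks. Its known guarantees confine the largest delay $B$ to higher-order terms, but bound those terms only exponentially in $B$. We determine their worst-case order in $B$. Averaging takes $\Theta(B^3)$ rounds, which disproves an $O(B^2)$ claim in the literature. For convex objectives and target accuracy $\epsilon$, the higher-order terms are linear in $B$, and one of them has order $B\epsilon^{-5/3}$. For non-convex objectives and small $\epsilon$, the $1/\epsilon$ term is cubic in $B$, because any step-size above order $B^{-3}$ can leave the iterates trapped in a rotating wave. In both cases, the centralized rate is reached only after $\Theta(B^6)$ rounds. The lower bounds need no special topology: it is enough to give every link the same delay.

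**Index Terms.** Decentralized optimization, gossip algorithms, communication delays, lower bounds, transient time.

## I. Introduction

Sensor networks and collaborative learning systems often have to minimize an average

$$f(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad f_n(x)=\mathbb E\,F_n(x,\xi_n),\tag{1}$$

where only Node $n$ can sample gradients of $f_n$. The DT-GO algorithm [1] does this over directed links with delays. Each node takes a re-weighted gradient step and then averages the models that have just arrived, however old they are.

The main conclusion of [1] is that delays leave the leading term of the complexity unchanged. The value of this conclusion depends on the size of the other terms, since they decide when the leading term takes over. We bound them from both sides.

### A. Previous work

The analysis in [1] represents delays by virtual relay nodes and adapts the framework of [2]. It bounds the mixing time of the extended graph through [3], which gives an estimate exponential in $B$.

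For the same delay model, Tsianos and Rabbat [4] state that delays slow averaging by at most a factor $O(B^2)$. They bound the Poincaré constant of a lazy, reversibilized chain, and their Eq. (9) transfers this bound to the actual iteration. Section III shows that the transferred bound is false, already for two nodes. We do not dispute their bound for the lazy chain.

Other methods handle delays by reducing the gossip gain [5], [6] or by aggregating minibatches [7]. Sharp results without delays cover decentralized SGD [8], row-stochastic networks [9], and time-varying Push-Pull [10]. We know of no earlier matching bounds in $B$ for gossip SGD with fixed weights. Table I gives a comparison.

**Table I.** Worst-case dependence on $B$ for a fixed gossip matrix.

| Work | Averaging time | Convex $1/\epsilon$ term | Non-convex $1/\epsilon$ term |
|---|---|---|---|
| [1], using [3] | $e^{O(B)}$ | $e^{O(B)}$ | $e^{O(B)}$ |
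| [1], with its best possible constants | – | no better than $B^4$ | no better than $B^4$ |
| [4] | $O(B^2)$ claimed | – | – |
| This work | $\Theta(B^3)$ | $\Theta(B)$ | $\Theta(B^3)$ |

Several of our ingredients have precedents. A cubic time scale is known for nearly periodic Markov chains such as the motion of one card in the Rudvalis shuffle [11], [12]. The correspondence between a long delay and a diffusion is also known [13]. Our convex upper bound adapts the smoothed Lyapunov function of [14], smoothing over time instead of over neighbors, and uses the resampling argument of [15]. Piecewise quadratics that turn noise into bias come from lower bounds for local SGD [16], [17]. Frequency-domain analysis and cycling counterexamples appear in work on momentum methods [18], [19].

### B. Contributions

We prove the following for the worst-case assignment of fixed delays.

- Averaging takes $\Theta(B^3)$ rounds for every gossip matrix. The upper bound also has optimal dependence on the spectral gap and the self-weights.
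- The convex complexity of DT-GO has four terms, and we match each of them by a lower bound. One term has order $B\epsilon^{-5/3}$.
- The non-convex complexity contains a term $\Theta(B^3/\epsilon)$ for small $\epsilon$. On regular graphs with equal weights, this term is present even with identical objectives and exact gradients.
- In both cases, the transient before the centralized rate lasts $\Theta(B^6)$ rounds.

### C. Organization

Section II describes the model. Section III treats averaging, and Section IV states the convex and non-convex results. Section V concludes. The optimization results are proved in the appendices.

### D. Notation

We write $x_n^{[k]}$ for the model of Node $n$ at Round $k$, and drop the subscript to collect all nodes. The Euclidean norm is $|\cdot|$. For a collection $v=(v_1,\dots,v_N)$ and weights $\nu$, we put

$$\|v\|^2=\frac1N\sum_n|v_n|^2,\qquad \|v\|_\nu^2=\sum_n\nu_n|v_n|^2 .$$

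The positive constants $c,C$ are absolute, while $c_W,C_W$ depend only on the delay-free gossip matrix $W$. They may change from line to line.

## II. Algorithm and delay model

### A. Problem setup

A *gossip matrix* $W$ is an irreducible row-stochastic matrix of size $N\ge2$ with positive diagonal. Let $\nu$ be its stationary distribution, and define

$$\alpha=\min_nW_{nn},\qquad q_n=\frac1{N\nu_n},\qquad Q=\operatorname{diag}(q_n),\qquad \kappa=\max_nq_n .$$

Then $q_n\ge1/N$, $\|v\|^2\le\kappa\|v\|_\nu^2$ and $\|Qv\|_\nu^2\le\kappa\|v\|^2$. The spectral gap $\gamma\in(0,2]$ is the largest number such that, for all $v$,

$$\sum_{n,m}\nu_nW_{nm}|v_n-v_m|^2\ge2\gamma\|v^\perp\|_\nu^2,\qquad v^\perp:=v-(\nu^\top v)\mathbf 1.\tag{2}$$

### B. Incorporating delays

The link from $m$ to $n$ has a fixed integer delay $\ell_{nm}\ge0$, and self-loops have no delay. The largest delay is $B$. Delays are *uniform* if every link between distinct nodes has delay $B$. Put

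$$t_{nm}=1+\ell_{nm},\qquad T=B+1,\qquad \mu=\sum_{n,m}\nu_nW_{nm}t_{nm}.$$

Note that $\max\{1,c_WT\}\le\mu\le T$.

As in [1], placing $\ell_{nm}$ virtual relays on each link gives an extended matrix $\mathcal W$. Its stationary distribution $\boldsymbol\pi$ gives mass $\pi_n=\nu_n/\mu$ to Node $n$ and mass $\nu_nW_{nm}/\mu$ to each relay from $m$ to $n$. We write $\mathcal W^\infty=\mathbf 1\boldsymbol\pi^\top$.

DT-GO learns $\pi_n$ in a warm-up phase and then uses the local step-size $\eta/(N\pi_n)=hq_n$, where $h:=\eta\mu$. Following [1], we take the warm-up to be exact and count only later rounds. The iteration is

$$z_n^{[k]}=x_n^{[k]}-hq_ng_n^{[k]},\qquad x_n^{[k]}=\sum_mW_{nm}z_m^{[k-t_{nm}]}.\tag{3}$$

Here $g_n^{[k]}=\nabla F_n(x_n^{[k]},\xi_n^{[k]})$, with independent samples. All nodes and relays start at a common point $x_0$. Equivalently, $x_n^{[k]}=x_0$ and $g_n^{[k]}=0$ for $k<0$.

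Accuracy is measured at the $\boldsymbol\pi$-weighted average of the extended state,

$$\tilde x^{[k]}=\frac1\mu\sum_{n,m}\nu_nW_{nm}\sum_{j=1}^{t_{nm}}z_m^{[k-j]}.\tag{4}$$

By (3), it satisfies

$$\tilde x^{[k+1]}=\tilde x^{[k]}-\frac\eta N\sum_ng_n^{[k]}.\tag{5}$$

Finally, let $W(\omega)$ be the matrix with entries $W_{nm}\omega^{t_{nm}}$. For $|\omega|=1$ and $v\in\mathbb C^N$, expanding the squares gives

$$2\operatorname{Re}\langle v,(I-W(\omega))v\rangle_\nu=\sum_{n,m}\nu_nW_{nm}|v_n-\omega^{t_{nm}}v_m|^2\ge\alpha|1-\omega|^2\|v\|_\nu^2.\tag{6}$$

### C. A toy example

For intuition, take two nodes with all weights $1/2$ and uniform delays. Without gradients, their mean obeys $x^{[k+1]}=\frac12x^{[k]}+\frac12x^{[k-B]}$. A disturbance circulates in laps of about $B$ rounds, and the self-loop blurs it by only $O(1)$ rounds per lap. Spreading it over a whole lap therefore takes about $B^2$ laps. A negative curvature of size $1/(hB^2)$ is enough to offset this weak damping.

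## III. Decentralized averaging analysis

### A. Upper bound

**Proposition III.1.** *For every gossip matrix and all fixed delays,*

$$\|\mathcal W^{B+1}-\mathcal W^\infty\|_{\boldsymbol\pi}^2\le\Big(1+\frac{\alpha\gamma}{8T^2}\Big)^{-1}.$$

*Thus gossip halves the disagreement within $CT^3/(\alpha\gamma)$ rounds.*

*Proof.* Run gossip from any extended state, and let $V^{[k]}$ be its variance under $\boldsymbol\pi$. Stationarity gives

$$V^{[k-1]}-V^{[k]}=\sum_{i,j}\pi_i\mathcal W_{ij}\,|x_i^{[k]}-x_j^{[k-1]}|^2 .$$

Put $S=\mu(V^{[0]}-V^{[T]})$. For each real node, let $o_m=\max_{0\le j\le T}|x_m^{[T]}-x_m^{[j]}|$. The self-loop terms and Cauchy–Schwarz give $\|o\|_\nu^2\le TS/\alpha$. The terms of Round $T$ give

$$\sum_{n,m}\nu_nW_{nm}|x_n^{[T]}-x_m^{[T-t_{nm}]}|^2\le S.$$

By (2) and the triangle inequality,

$$\sqrt{2\gamma}\,\|(x^{[T]})^\perp\|_\nu\le\sqrt S+\|o\|_\nu\le2\sqrt{TS/\alpha}.$$

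Node $m$ and the relays on its outgoing links have total mass at most $\nu_mT/\mu$. At Round $T$, they hold values within $o_m$ of $x_m^{[T]}$. Hence

$$V^{[T]}\le\frac{2T}\mu\Big(\frac2\gamma+1\Big)\frac{TS}\alpha\le\frac{8T^2}{\alpha\gamma}\big(V^{[0]}-V^{[T]}\big).\qquad\blacksquare$$

### B. Lower bound

We need a slowly decaying mode, and also a mode that a small local amplification sustains exactly.

**Definition 1 (Wave).** A *wave* is a triple $(\theta,a,v)$ with $\theta\in\mathbb R$, $0<a\le1/\kappa$, and $v\in\mathbb C^N$, such that $\frac12\le|v_n|\le2$ for all $n$ and

$$v=W(e^{-i\theta})(I+aQ)v .$$

A *ring* is a matrix $W=\alpha I+(1-\alpha)P$, where $(Pv)_n=v_{n+1}$ cyclically and $0<\alpha\le\frac12$. It has $\kappa=1$ and $\gamma=(1-\alpha)(1-\cos\frac{2\pi}N)=\Theta(N^{-2})$.

**Proposition III.2.** *Let the delays be uniform.*

1. *For every $W$ and $T\ge C_W$, the matrix $\mathcal W$ has an eigenvalue $\lambda\ne1$ with $1-|\lambda|\le C_W/T^3$. There is also a wave with $c_W\le aT^2\le C_W$. If $W$ is doubly stochastic with constant diagonal, we can take $v=\mathbf 1$.*
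2. *For every ring and $B\ge2$, there is an eigenvalue $\lambda\neq1$ with $1-|\lambda|\le C\alpha\gamma/T^3$, and a wave with $c\alpha\gamma\le aT^2\le C\alpha\gamma$.*

*Proof.* (1) Let $W_d$ be the diagonal part of $W$, and let $\bar\alpha=\sum_n\nu_nW_{nn}\in(0,1)$. Consider

$$M(\theta,\varphi,a)=\big(e^{-i\theta}W_d+e^{-i\varphi}(W-W_d)\big)(I+aQ).$$

This matrix equals $W(e^{-i\theta})(I+aQ)$ whenever $T\theta=2\pi+\varphi$. Near the origin, the simple eigenvalue $1$ of $W$ continues analytically, with an eigenvector $v$ close to $\mathbf 1$. Its expansion is

$$\Lambda=1-i\bar\alpha\theta-i(1-\bar\alpha)\varphi+a+O(|\theta|^2+|\varphi|^2+|a|^2).$$

First take the variables real. The implicit function theorem solves $\Lambda=1$ with $\varphi(\theta)=O(\theta)$ and $a(\theta)=O(\theta^2)$. For large $T$, continuity gives a solution of $T\theta=2\pi+\varphi(\theta)$ in $[\pi/T,3\pi/T]$. Applying (6) to $z=(I+aQ)v$ gives

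$$2a\operatorname{Re}\langle z,Qv\rangle_\nu\ge\alpha|1-e^{-i\theta}|^2\|z\|_\nu^2,$$

so $a\ge c_W/T^2$. This is the required wave. In the doubly stochastic case with constant diagonal, $\mathbf 1$ is an eigenvector of every $M$.

Next set $a=0$ and take the variables complex. Now $\Lambda=1$ has an analytic solution $\varphi(\theta)=-\frac{\bar\alpha}{1-\bar\alpha}\theta+O(\theta^2)$. By Rouché's theorem, $T\theta=2\pi+\varphi(\theta)$ has a root within $C_W/T^3$ of the real number $2\pi/(T+\frac{\bar\alpha}{1-\bar\alpha})$. The sequence $e^{i\theta k}v$ solves the gossip recursion, so $\lambda=e^{i\theta}$ is the required eigenvalue.

(2) Take $v_n=e^{2\pi in/N}$. The sequence $\lambda^kv$ solves the gossip recursion if

$$\lambda^B(\lambda-\alpha)=(1-\alpha)e^{2\pi i/N}.$$

For $\theta\in[0,\pi/2]$, the function $r\mapsto r^B|re^{i\theta}-\alpha|$ is strictly increasing on $[\alpha,1]$. It takes the value $1-\alpha$ at a point $r(\theta)$ that depends continuously on $\theta$. The phase $B\theta+\arg(r(\theta)e^{i\theta}-\alpha)$ starts at zero and is at least $T\theta$. It therefore equals $2\pi/N$ for some $0<\theta\le2\pi/(NT)$. At this root,

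$$r^{-2B}=\frac{(r-\alpha)^2+2r\alpha(1-\cos\theta)}{(1-\alpha)^2}\le1+4\alpha\theta^2 .$$

Thus $1-r\le2\alpha\theta^2/B\le C\alpha\gamma/T^3$.

For the wave, define $\theta$ and $a$ from $\varphi\in[0,\pi/2]$ by

$$\frac{e^{i\theta}}{1+a}=\alpha+(1-\alpha)e^{i\varphi}.$$

Since $\varphi/2\le\theta\le\varphi$, some $\varphi=\Theta(1/(NT))$ satisfies $B\theta+\varphi=2\pi/N$, which is the wave equation. Finally, $(1+a)^{-2}=1-2\alpha(1-\alpha)(1-\cos\varphi)$ gives $a=\Theta(\alpha\varphi^2)$ and $a\le1$. ∎

Rings are doubly stochastic, so they contradict the $O(B^2)$ slowdown stated in [4].

The proposition also limits what the theorems of [1] can give. Their last term is proportional to $\beta\tau/p$, where $\|\mathcal W^\tau-\mathcal W^\infty\|_2^2\le1-p$. The slow eigenvalue forces $\tau/p\ge c_WT^3$. A diagonal entry in their definition of $\beta$ gives $\beta\ge W_{nn}\mu q_n-1/N$. Hence $\beta\tau/p\ge c_WT^4$ for large uniform delays, and the results below require a different analysis.

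## IV. Optimization analysis

A pair $(\eta,K)$ *succeeds* on a class of problems if it meets the stated accuracy on every problem in the class, in every dimension. The constant step-size $\eta$ may depend on $W$, the delays, $\epsilon$, and all class parameters.

Both classes below are contained in the corresponding classes of [1], so our lower bounds apply there as well. In the lower bounds, terms containing $\zeta$ are to be omitted if all rows of $W$ are equal.

### A. Convex case

**Assumption 1.** Each $F_n(\cdot,\xi)$ is convex and $L$-smooth. There is a minimizer $x^\star$ of $f$ with $|x_0-x^\star|\le R$ and

$$\frac1N\sum_n|\nabla f_n(x^\star)|^2\le\zeta^2,\qquad \frac1N\sum_n\mathbb E|\nabla F_n(x^\star,\xi_n)-\nabla f_n(x^\star)|^2\le\sigma^2 .$$

The accuracy requirement is $\frac1K\sum_{k<K}\mathbb Ef(\tilde x^{[k]})-f(x^\star)\le\epsilon$. Let $K_{\rm c}$ be the least $K$ in a successful pair.

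**Theorem IV.1.** *Put*

$$\Psi=\frac{L^{1/3}\sigma^{4/3}}{\epsilon^{5/3}}+\frac{\sqrt L\,\zeta}{\epsilon^{3/2}}+\frac L\epsilon .$$

*For every gossip matrix, the following hold.*

1. *For all fixed delays and $\epsilon\le LR^2$,*
$$K_{\rm c}\le R^2\Big(\frac{C\sigma^2}{N\epsilon^2}+C_WT\Psi\Big).$$
2. *For uniform delays and $\epsilon\le c_WLR^2$,*
$$K_{\rm c}\ge c_WR^2\Big(\frac{\sigma^2}{N\epsilon^2}+T\Psi\Big).$$

The proof is in Appendix B. In particular, without noise, convex problems can be solved to fixed accuracy long before gossip has mixed.

### B. Non-convex case

**Assumption 2.** Each $f_n$ is $L$-smooth, and $f(x_0)-\inf f\le F_0$. For all $x,x_1,\dots,x_N$,

$$\frac1N\sum_n|\nabla f_n(x)-\nabla f(x)|^2\le\zeta^2,\qquad\frac1N\sum_n\mathbb E|\nabla F_n(x_n,\xi_n)-\nabla f_n(x_n)|^2\le\sigma^2 .$$

This is the case $P=1$, $M=0$ of [1]. The accuracy requirement is $\frac1K\sum_{k<K}\mathbb E|\nabla f(\tilde x^{[k]})|^2\le\epsilon$. Let $K_{\rm nc}$ be the least $K$ in a successful pair.

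**Theorem IV.2.** *For every gossip matrix, the following hold.*

1. *For all fixed delays and $\epsilon\le LF_0$,*
$$K_{\rm nc}\le LF_0\left(\frac{C\sigma^2}{N\epsilon^2}+C_W\frac{T\zeta+T^{3/2}\sigma}{\epsilon^{3/2}}+\frac{C\kappa T^3}{\alpha\gamma\,\epsilon}+\frac{C_WT}\epsilon\right).$$
2. *For uniform delays and $\epsilon\le c_WLF_0$,*
$$K_{\rm nc}\ge c_WLF_0\left(\frac{\sigma^2}{N\epsilon^2}+\frac{T\sigma^{4/3}}{\epsilon^{5/3}}+\frac{T\zeta}{\epsilon^{3/2}}+\frac T\epsilon\right).$$
3. *For uniform delays, $T\ge C_W$, and $\epsilon\le\min\{c_WLF_0/T^3,\zeta^2\}$,*
$$K_{\rm nc}\ge c_W\frac{LF_0T^3}\epsilon .$$
*On rings, the coefficient $c_W$ in this last bound can be replaced by $c/(\alpha\gamma)$. For doubly stochastic $W$ with constant diagonal, the displayed bound also holds without the condition $\epsilon\le\zeta^2$.*

The proof is in Appendix C. The term $T^{3/2}\sigma\epsilon^{-3/2}$ is the geometric mean of $\sigma^2/\epsilon^2$ and $T^3/\epsilon$. Under the conditions of Part 3, the whole upper bound is therefore tight up to a factor depending only on $W$.

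### C. Consequences

Fix $W$ and the class parameters, with $\sigma>0$, and let the uniform delay grow. By Parts 1 and 2 of either theorem, the complexity is $O(\epsilon^{-2})$ exactly when $\epsilon=O(B^{-3})$. DT-GO thus reaches the centralized order only after $\Theta(B^6)$ rounds.

If the nodes know $B$, they can instead collect a minibatch for $T$ rounds and then wait $T$ rounds for all messages. This is delay-free DT-GO with variance $\sigma^2/T$, slowed by a factor $2T$. By Theorem IV.2(1), its $1/\epsilon$ term is $O(B/\epsilon)$. In the worst case, averaging stale models in every round is therefore slower than waiting by a factor of order $B^2$.

## V. Conclusions

The exponential delay dependence in the guarantees of DT-GO can be reduced to the polynomials in Theorems IV.1 and IV.2. Uniform delays show that these polynomials cannot be improved. The cause is a weakly damped oscillation in the delayed links. Gradient noise excites it in both problem classes, and negative curvature can sustain it without noise.

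Our results concern fixed delays and constant step-sizes. The cubic non-convex lower bound is proved only in the accuracy range of Theorem IV.2(3). Its hard instance depends on the step-size, and we do not claim that the trapped orbit is stable. The optimal dependence of the constants $C_W$ on the network remains open.

## Appendix A. Lemmas and remarks

We use the Markov chain $Y_0,Y_1,\dots$ with transition matrix $W$, in which a step from $n$ to $m$ takes $t_{nm}$ rounds. Since the chain is finite and primitive, the number of steps needed to hit or return to a node has second moment at most $C_W$. For the same reason, the number $j_i$ of self-loops among the first $i$ steps satisfies $\mathbb E(j_i-\bar\alpha i)^2\le C_Wi$, where $\bar\alpha=\sum_n\nu_nW_{nn}$.

**Lemma A.1 (Constant gradients).** *Let $x_0=0$ and $g^{[k]}=b$ for all $k\ge0$, and put $\bar b=\frac1N\sum_nb_n$. For $k\ge0$, both $x_n^{[k]}$ and $z_n^{[k]}$ are within $C_Wh\|b\|$ of $\tilde x^{[k]}=-\eta k\bar b$.*

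*Proof.* Let $\bar t_n=\sum_mW_{nm}t_{nm}$. The collection $(q_nb_n-\bar b\,\bar t_n/\mu)_n$ has $\nu$-mean zero, so it equals $(I-W)\chi$ for some $\chi$ with $\|\chi\|\le C_W\|b\|$.

The sequence $-\eta k\bar b-h\chi_n$ satisfies the same recursion as $z_n^{[k]}$ for $k\ge0$. The two differ by at most $C_Wh\|b\|$ for $-T\le k<0$. Every later difference is a convex combination of earlier ones. The bound for $x_n^{[k]}$ then follows from (3). ∎

Next define

$$H(\omega)=(I-W(\omega))^{-1}=\sum_{j\ge0}H_j\omega^j,\qquad G(\omega)=H(\omega)-\frac{\omega\,\mathbf 1\nu^\top}{\mu(1-\omega)}=\sum_{j\ge0}G_j\omega^j .$$

For $j\ge1$, $G_j$ is the block of $\mathcal W^j-\mathcal W^\infty$ on the real nodes. By Proposition III.1, $G$ is analytic on a neighborhood of the closed unit disk. Equations (3) and (5) give

$$x^{[k]}-\tilde x^{[k]}\mathbf 1=-h\sum_{j\ge1}G_jQg^{[k-j]}.\tag{7}$$

**Lemma A.2 (Frequency response).** *For all fixed delays and $|\omega|=1$,*

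$$\text{(a) }\ \mu\|G(\omega)\|_\nu\le\frac{36T^3}{\alpha\gamma},\qquad\text{(b) }\ \|G(\omega)\|_\nu\le C_W(1+T^3|1-\omega|),\qquad\text{(c) }\ \sum_j\|G_j\|_\nu^2\le C_WT .$$

*Proof.* By continuity, assume $\rho:=|1-\omega|>0$. Fix $u$, and put $v=H(\omega)u$ and $E=2\operatorname{Re}\langle v,u\rangle_\nu$. From (6) and (2),

$$\rho\|v\|_\nu\le\sqrt{E/\alpha},\qquad\sqrt{2\gamma}\,\|v^\perp\|_\nu\le\sqrt E+T\rho\|v\|_\nu\le2T\sqrt{E/\alpha}.\tag{8}$$

We have $Gu=v-p\mathbf 1$, where

$$p=\frac{\omega\,\nu^\top u}{\mu(1-\omega)}=\frac1\mu\sum_{n,m}\nu_nW_{nm}\sum_{j=1}^{t_{nm}}\omega^jv_m .$$

This is a convex combination of the numbers $\omega^jv_m$, in which index $m$ has total weight at most $\nu_mT/\mu$. Comparing it with $\nu^\top v$ gives

$$\|Gu\|_\nu\le2\sqrt{T/\mu}\,\|v^\perp\|_\nu+T\rho\|v\|_\nu.\tag{9}$$

(a) Equations (8) and (9) give $\|Gu\|_\nu^2\le18T^3E/(\mu\alpha\gamma)$. Since $\operatorname{Re}\frac\omega{1-\omega}=-\frac12$, we also have

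$$0\le E\le2\operatorname{Re}\langle Gu,u\rangle_\nu.\tag{10}$$

Cauchy–Schwarz now proves (a).

(b) From $(I-W)v=u+(W(\omega)-W)v$, we get $\gamma\|v^\perp\|_\nu\le\|u\|_\nu+T\rho\|v\|_\nu$. Also, $\|v\|_\nu\le\|Gu\|_\nu+\|u\|_\nu/(\mu\rho)$. Substituting both into (9) gives

$$\|Gu\|_\nu\le C_W\|u\|_\nu+C_WT\rho\|Gu\|_\nu .$$

This proves (b) when $T\rho\le c_W$. Otherwise, (b) follows from (a).

(c) The formula for $p$ gives $\|Gu\|_\nu\le C_W\|v\|_\nu$. Together with (8) and the proof of (a), this yields

$$\|Gu\|_\nu^2\le C_W\min\{T^2,\rho^{-2}\}\,E .$$

Let $r=1-\frac1{2T}$. The Poisson kernel $P_r(\omega)=\frac{1-r^2}{(1-r)^2+r\rho^2}$ satisfies $\min\{T^2,\rho^{-2}\}\le4TP_r(\omega)$. The right side of (10) is harmonic in $\omega$. Parseval's identity and the Poisson formula therefore give

$$\sum_j\|G_ju\|_\nu^2\le C_WT\operatorname{Re}\langle G(r)u,u\rangle_\nu\le C_WT\,\|H(r)\|_\nu\|u\|_\nu^2 .$$

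Entrywise, $W(r)$ is at most the matrix obtained from $W$ by multiplying one positive entry by $e^{-1/2}$. There are finitely many such matrices, and each has spectral radius below one by irreducibility. Hence $\|H(r)\|_\nu\le C_W$. Summing over an orthonormal basis proves (c). ∎

The next lemma covers both classes. Put $\epsilon'=\epsilon$ in the convex case. In the non-convex case, put $\epsilon'=\epsilon/L$ and $R^2=F_0/L$.

**Lemma A.3 (Necessary conditions).** *Let the delays be uniform and $\epsilon'\le c_WLR^2$. Every successful pair satisfies:*

- *(a) $\eta K\ge R^2/(8\epsilon')$;*
- *(b) $hL\le16N/\alpha$;*
- *(c) $\sigma^2\max\{\eta,\ h^{3/2}L^{1/2}\}\le C_W\epsilon'$;*
- *(d) $Lh^2\zeta^2\le C_W\epsilon'$, unless all rows of $W$ are equal.*

*Proof.* All instances here are one-dimensional.

(a) Give every node the Huber function with curvature $L$ and maximal slope $g_0$, without noise. In the convex case, take $g_0=4\epsilon/R$ and $x_0=R$. In the non-convex case, take $g_0=2\sqrt\epsilon$ and $x_0=F_0/g_0$. If (a) fails, then (5) gives $\tilde x^{[k]}\ge x_0/2\ge g_0/L$ for all $k<K$. The error then exceeds $\epsilon$ in every round.

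The remaining instances have the form $F_n(x,\xi)=\phi(x)+(b_n+\sigma'\xi)x$. Here $\xi$ is standard Gaussian, $\sigma'\in\{0,\sigma\}$, $\sum_nb_n=0$, $\|b\|\le\zeta$, and $|x_0|\le R$. The function $\phi$ is minimized at zero and has curvature between $c_WL$ and $L$. These instances belong to both classes, and success implies

$$\frac LK\sum_{k<K}\mathbb E|\tilde x^{[k]}|^2\le C_W\epsilon'.\tag{11}$$

(b) Take $\phi=\lambda x^2/2$ with $\lambda\in[L/2,L]$, and let $x_0=R$, $b=0$, $\sigma'=0$. Then (11) forces $K\ge2$, and (a) gives $\eta LK\ge1$.

Each $x_n^{[k]}$ is a polynomial of degree $k$ in $-\lambda$ with non-negative coefficients. Its leading coefficient is at least $R(h\alpha/N)^k$. By (5), $\tilde x^{[K-1]}$ has degree $K-1$ and leading coefficient at least $R\eta(h\alpha/N)^{K-2}$.

By Chebyshev's theorem, a monic polynomial of degree $k\ge1$ attains modulus at least $2(L/8)^k$ on $[L/2,L]$. If (b) fails, some $\lambda$ therefore gives $|\tilde x^{[K-1]}|\ge R\,2^{K-4}/K$. The left side of (11) is then at least $cLR^2$, a contradiction.

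(c) Let $\lambda=\min\{L,1/(2h\kappa)\}$, which is at least $c_WL$ by (b). Define

$$\phi_\pm'(x)=\tfrac\lambda4(3x\pm|x|).$$

The local maps $x\mapsto x-hq_n\phi_\pm'(x)$ are increasing, with slopes in $[1-h\kappa\lambda,\ 1-\frac{h\lambda}{2N}]$. Take $\phi=\phi_+$, $x_0=0$, $b=0$ and $\sigma'=\sigma$. Put $S=\lfloor1/(2h\kappa\lambda)\rfloor\ge1$, so that $c_W\le ShL\le C_W$.

We first bound the local fluctuations from below. The first $i$ steps of the chain $Y$ take $iT-Bj_i$ rounds. By Chebyshev's inequality, for each $1\le i\le S$ this time lies with probability at least $1/2$ in

$$\mathcal T=\{iT-Bj:\ 1\le i\le S,\ 0\le j\le i,\ |j-\bar\alpha i|\le C_W\sqrt S\}.$$

This set has size at most $\min\{C_WS^{3/2},ST\}$.

Fix $n$ and $k\ge ST$. Decrease every sample $\xi_m^{[k-j]}$ with $j\in\mathcal T$ by $t>0$. By monotonicity, no iterate decreases. Unrolling (3) for $S$ steps shows that $x_n^{[k]}$ increases by at least

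$$\frac{h\sigma t}N\sum_{i=1}^S\frac{(1-h\kappa\lambda)^{i-1}}2\ge\frac{h\sigma tS}{4N}.$$

Let $Z$ be the standard Gaussian coordinate of the samples along this direction, and condition on the orthogonal coordinates. Then $x_n^{[k]}$ is monotone in $Z$, with slope at least $h\sigma S/(4N\sqrt{N|\mathcal T|})$. Comparing $Z$ with $-Z$ gives

$$\mathbb E|x_n^{[k]}|\ge m_0,\qquad m_0^2:=c_Wh^2\sigma^2\max\{\sqrt S,\ S/T\}.$$

These fluctuations create a bias, because

$$\mathbb Ez_n^{[k]}=\big(1-\tfrac34hq_n\lambda\big)\mathbb Ex_n^{[k]}-\tfrac14hq_n\lambda\,\mathbb E|x_n^{[k]}| .$$

All means are therefore non-positive. For $k\ge ST$,

$$\mathbb Ez_n^{[k]}+\tfrac{m_0}3\le\big(1-\tfrac34hq_n\lambda\big)\big(\mathbb Ex_n^{[k]}+\tfrac{m_0}3\big).$$

Consider the largest positive part of the left side over all nodes and the last $T$ rounds. It shrinks by a factor $1-\frac{h\lambda}{2N}$ every $T$ rounds. By (4), $\mathbb E\tilde x^{[k]}\le-m_0/6$ for all $k\ge C_W/(\eta L)$. By (a), this covers at least half of the rounds. Now (11) gives $Lm_0^2\le C_W\epsilon'$, which is (c).

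(d) Assume $\zeta>0$. Fix a vector $\chi$ for which $W\chi$ is not constant, and scale it so that $\max_n|\chi_n|=c_W\zeta$. For each sign, choose a scalar $p_\pm$ such that $x^\pm=hW\chi+p_\pm\mathbf 1$ satisfies $\sum_n\phi_\pm'(x_n^\pm)=0$. Then $|p_\pm|\le h\max_n|\chi_n|$. Put

$$b^\pm=Q^{-1}(W-I)\chi-\phi_\pm'(x^\pm).$$

Its entries sum to zero, and $\|b^\pm\|\le\zeta$ if the scaling constant is small enough.

With $\phi=\phi_\pm$, $b=b^\pm$ and $\sigma'=0$, the pair $x^\pm$, $z^\pm=h\chi+p_\pm\mathbf 1$ is a fixed point of (3). Since $3\sum_nx_n^\pm=\mp\sum_n|x_n^\pm|$, the weighted averages of the two fixed points differ by

$$p_--p_+=\frac1{3N}\sum_n\big(|x_n^+|+|x_n^-|\big)\ge c_Wh\zeta .$$

Choose the sign whose weighted average has the larger modulus, and start from $x_0=0$. The maximum distance to the fixed point is initially at most $C_Wh\zeta$, and it contracts as in (c). Thus $|\tilde x^{[k]}|\ge c_Wh\zeta$ in at least half of the rounds, and (11) proves (d). ∎

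**Lemma A.4 (Trapping by a wave).** *There is an absolute constant $C_0$ with the following property. Let the delays be uniform with $B\geq1$, and let $(\theta,a,v)$ be a wave with $a\ge c_W/T^2$. Suppose that $C_0a\le hL\le16N/\alpha$. For every $g_0>0$, there are $L$-smooth functions $f_n$ on $\mathbb R^4$ with*

$$|\nabla f_n-\nabla f|\le g_0/10,\qquad f(0)-\inf f\le C_Wg_0^2T^3/L,$$

*such that DT-GO, started at zero with exact gradients, has $|\nabla f|\ge g_0/8$ on the convex hull of all its iterates. If $W$ is doubly stochastic with constant diagonal and $v=\mathbf 1$, the $f_n$ are identical.*

*Proof.* Use coordinates $(s,y,w)\in\mathbb R\times\mathbb C\times\mathbb R$, with $\mathbb C$ viewed as $\mathbb R^2$. The coordinate $s$ acts as a clock, $y$ carries the wave, and $w$ keeps the gradient large at the center of the wave. Put $\lambda=a/h\le L/C_0$ and $A=g_0/\lambda$.

*Step 1: The clock.* Let $s_n^{[k]}$ be the scalar models produced by (3) from zero when every gradient equals $-g_0$. By Lemma A.1, these models and the corresponding broadcast values are within $d_0:=C_Whg_0$ of $\eta g_0k$.

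The increment of the extended state from Round $k$ to Round $k+1$ is $\mathcal W^{k+1}U$, where $U$ equals $hq_ng_0$ at Node $n$ and zero at the relays. It is non-negative and converges to $\eta g_0\mathbf 1$. By Proposition III.1 and $\pi_n\ge c_W/T$, there is $k_0\le C_WT^3\log T$ such that

$$s_n^{[k+1]}-s_n^{[k]}\ge\eta g_0/2\qquad(k\ge k_0).\tag{12}$$

*Step 2: The intended orbit.* We raise the amplitude over $J$ rounds. Put $A_k=A\min\{1,(k-k_0)_+/J\}$ and $k_1=k_0+J+T$, and define

$$\hat z^{[k]}=A_ke^{i\theta k}(I+aQ)v,\qquad y_n^{[k]}=\sum_mW_{nm}\hat z_m^{[k-t_{nm}]} .$$

All these values have modulus at most $4A$. By the wave equation, $|y_n^{[k]}-A_ke^{i\theta k}v_n|\le4AT/J$, and this difference vanishes unless $k_0<k<k_1$.

Define corrections $p_n^{[k]}$ by

$$\hat z_n^{[k]}=y_n^{[k]}-hq_n\big(-\lambda y_n^{[k]}+p_n^{[k]}\big).\tag{13}$$

They vanish unless $k_0<k<k_1$, and $|p_n^{[k]}|\le\bar p:=8Ng_0T/(aJ)$. Since $\eta L\le16N/\alpha$, we can choose $J=\lceil C_WT^3/(\eta L)\rceil$ so that $\bar p\le cg_0\min\{1,\eta L\}$, with $c$ as small as needed below.

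*Step 3: The objectives.* Fix a smooth function $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $P_n^{[k]}=(s_n^{[k]},y_n^{[k]},0)$ and $r=\eta g_0/4$. For $x=(s,y,w)$, define

$$\psi_n(x)=\sum_{k_0<k<k_1}\langle p_n^{[k]},y-y_n^{[k]}\rangle\,\varphi\big(|x-P_n^{[k]}|/r\big).$$

By (12), the open balls involved in this sum are disjoint, and $\nabla\psi_n(P_n^{[k]})=(0,p_n^{[k]},0)$ for every $k\ge0$. Moreover,

$$|\psi_n|\le\eta g_0^2,\qquad|\nabla\psi_n|\le C\bar p\le g_0/20,\qquad\|\nabla^2\psi_n\|_2\le C\bar p/r\le L/2 .$$

Every $\psi_n$ vanishes on $s\ge s_0:=\eta g_0k_1+d_0$.

Let $k_2=k_1+T+\lceil2d_0/(\eta g_0)\rceil$ and $s_1=\eta g_0k_2+d_0+A$. Set $f_n=\Phi+\psi_n$, where

$$\Phi=g_0\int_s^\infty\varphi\Big(\frac{t-s_1}A\Big)dt-\frac\lambda2|y|^2\varphi\Big(\frac{|y|}{10A}\Big)+g_0A\,\varphi\Big(\frac{s_1-s}A\Big)\varphi\Big(\frac{4|y|}A\Big)\sin\frac wA .$$

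The Hessian of $\Phi$ has norm at most $C\lambda$, so each $f_n$ is $L$-smooth if $C_0$ is large enough. The heterogeneity bound follows from the bound on $\nabla\psi_n$. For the initial gap,

$$f(0)-\inf f\le g_0s_1+Cg_0A+2\eta g_0^2\le C_Wg_0^2\big(\eta k_2+h/a\big)\le C_Wg_0^2T^3/L .$$

The last step uses $h\le C_W/L$, $\eta\le C_W/(TL)$, and the choices of $k_0$ and $J$.

*Step 4: The gradient bound.* On the convex set $\Sigma=\{w=0,\ |y|\le4A\}$,

$$\nabla\Phi=\Big(-g_0\varphi\big(\tfrac{s-s_1}A\big),\ -\lambda y,\ g_0\varphi\big(\tfrac{s_1-s}A\big)\varphi\big(\tfrac{4|y|}A\big)\Big).\tag{14}$$

If $s\le s_1$, the first component is $-g_0$, so $|\nabla f|\ge19g_0/20$. If $s>s_1$, then $\nabla f=\nabla\Phi$. In that case either $|\lambda y|\ge g_0/8$ or the third component equals $g_0$. Hence $|\nabla f|\ge g_0/8$ throughout $\Sigma$.

*Step 5: The iterates stay in $\Sigma$.* For $k\le k_2$, we have $s_n^{[k]}\le s_1-A$. Induction using (13) and (14) gives $x_n^{[k]}=P_n^{[k]}$ in these rounds.

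The values broadcast in Rounds $k_2-T,\dots,k_2$ have $s\ge s_0$. We claim that all later models have $s\ge s_0$, $y=y_n^{[k]}$ and $w=0$. The first property is preserved by averaging and by $\partial_s\Phi\le0$, and it keeps the $\psi_n$ inactive. The second then follows from (13). Since $|y_n^{[k]}|\ge A/2$, the third component of (14) vanishes, which preserves $w=0$.

Finally, in the doubly stochastic case with constant diagonal and $v=\mathbf 1$, none of $s_n^{[k]}$, $y_n^{[k]}$, $p_n^{[k]}$ depends on $n$. The $f_n$ are then identical. ∎

## Appendix B. Proof of Theorem IV.1

Part 2 follows from Lemma A.3 by inserting the step-size restrictions (b)–(d) into (a) and using $h\ge c_W\eta T$.

For Part 1, assume $hL\le c_W$ and $\eta LK\ge1$, and translate so that $x^\star=0$. Define

$$b_n=\nabla f_n(0),\qquad D_n(x)=f_n(x)-f_n(0)-\langle b_n,x\rangle,\qquad\Delta^{[k]}=\frac1N\sum_n\mathbb ED_n(x_n^{[k]}).$$

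Then $D_n\ge0$ and $f-f(0)=\frac1N\sum_nD_n$. Convexity and smoothness of $F_n$ give

$$\mathbb E\|g^{[k]}-b\|^2\le U^{[k]}:=2\sigma^2+4L\Delta^{[k]} .$$

The same bound holds for the noise $e_n^{[k]}=g_n^{[k]}-\nabla f_n(x_n^{[k]})$.

*Step 1: An energy inequality for time averages.* Let $\hat z$ be the broadcast values in Lemma A.1 for the constant gradients $b$. Since $\bar b=0$, we have $\|\hat z^{[k]}\|\le C_Wh\zeta$.

Put $y=z-\hat z$. Let $u^{[k]}=Q(g^{[k]}-b)$ for $k\ge0$, and $u^{[k]}=0$ otherwise. Define

$$\delta=\sqrt{2hL\kappa/\alpha}\le\tfrac12,\qquad w_j=\delta(1-\delta)^j,\qquad\bar y^{[k]}=\sum_{j\ge0}w_jy^{[k-j]},$$

and define $\bar u$ from $u$ in the same way. Then $\bar y_n^{[k]}=x_0$ for $k<0$, and

$$\bar y_n^{[k]}=\sum_mW_{nm}\bar y_m^{[k-t_{nm}]}-h\bar u_n^{[k]}.$$

Expanding squares gives

$$\sum_{n,m}\nu_nW_{nm}|\bar y_n^{[k]}-\bar y_m^{[k-t_{nm}]}|^2+2h\langle\bar u^{[k]},\bar y^{[k]}\rangle_\nu=\sum_{n,m}\nu_nW_{nm}\big(|\bar y_m^{[k-t_{nm}]}|^2-|\bar y_m^{[k]}|^2\big).$$

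Sum over $0\le k<2K$. The right side telescopes to at most $\mu R^2$. Keeping only the self-loops on the left, we obtain

$$\sum_{k<2K}\langle\bar u^{[k]},\bar y^{[k]}\rangle_\nu+\frac\alpha{2h}\mathcal D\le\frac{R^2}{2\eta},\qquad\mathcal D:=\sum_{k<2K}\|\bar y^{[k]}-\bar y^{[k-1]}\|_\nu^2 .\tag{15}$$

The inner products expand as

$$\langle\bar u^{[k]},\bar y^{[k]}\rangle_\nu=\sum_{l=0}^kw_{k-l}\,\frac1N\sum_n\big\langle\nabla D_n(x_n^{[l]})+e_n^{[l]},\ \bar y_n^{[k]}\big\rangle.\tag{16}$$

*Step 2: The gradient part of (16).* Smooth convexity gives, for all $x$ and $y$,

$$\langle\nabla D_n(x),y\rangle\ge D_n(x)+\frac{|\nabla D_n(x)|^2}{2L}+\langle\nabla D_n(x),y-x\rangle\ge D_n(x)-\frac L2|y-x|^2 .$$

We split the last term using

$$\tfrac12\|\bar y^{[k]}-x^{[l]}\|^2\le\kappa\|\bar y^{[k]}-y^{[l]}\|_\nu^2+\|y^{[l]}-x^{[l]}\|^2 .$$

The second summand has expectation at most $C_Wh^2(\zeta^2+U^{[l]})$.

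For the first summand, let $S^{[k]}=\sum_{j\ge0}w_j\|\bar y^{[k]}-y^{[k-j]}\|_\nu^2$. This weighted variance satisfies $S^{[-1]}=0$ and

$$S^{[k]}=(1-\delta)S^{[k-1]}+\frac{1-\delta}\delta\|\bar y^{[k]}-\bar y^{[k-1]}\|_\nu^2 .$$

Hence $L\kappa\sum_{k<2K}S^{[k]}\le L\kappa\mathcal D/\delta^2=\alpha\mathcal D/(2h)$. The second term in (15) cancels this error.

*Step 3: The noise part of (16).* The noise $e_n^{[l]}$ is uncorrelated with $y_n^{[k]}$ for $k<l$. For later rounds, resample $\xi_n^{[l]}$ alone, and mark the new run with primes. The new iterates are uncorrelated with $e_n^{[l]}$.

Since $hq_mL\le2$, all local gradient steps are non-expansive. By (3),

$$|z_n^{[l+j]}-z_n'^{[l+j]}|\le(H_j)_{nn}\,hq_n\,|e_n^{[l]}-e_n'^{[l]}| .$$

Therefore $|\mathbb E\langle e_n^{[l]},y_n^{[l+j]}\rangle|\le2hq_n(H_j)_{nn}\mathbb E|e_n^{[l]}|^2$. Using $\sum_{i\ge0}w_iw_{i+j}\le\delta(1-\delta)^j$, we obtain

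$$\sum_{k\ge l}w_{k-l}\,|\mathbb E\langle e_n^{[l]},\bar y_n^{[k]}\rangle|\le2hq_n\,\delta H(1-\delta)_{nn}\,\mathbb E|e_n^{[l]}|^2.\tag{17}$$

Let $\tau$ be the number of rounds that the chain $Y$ takes to return to $n$. The cycle formula for stationary distributions gives $\mathbb E\tau=\mu/\nu_n$, and $\mathbb E\tau^2\le C_WT^2$. By renewal and Cauchy–Schwarz,

$$\frac1{H(1-\delta)_{nn}}=1-\mathbb E(1-\delta)^\tau\ge\mathbb E\frac{\delta\tau}{1+\delta\tau}\ge\frac{\delta(\mathbb E\tau)^2}{\mathbb E\tau+\delta\,\mathbb E\tau^2}.$$

Thus $\delta H(1-\delta)_{nn}\le\nu_n/\mu+C_W\delta$. The coefficient in (17) is therefore at most $\vartheta:=2\eta/N+C_Wh\delta$.

*Step 4: The local errors.* Put $\Omega_l=1-(1-\delta)^{2K-l}$, which is at least $\delta$ for $l<2K$. Steps 1–3 give

$$\sum_{l<2K}\Omega_l\Delta^{[l]}\le\frac{R^2}{2\eta}+\sum_{l<2K}\Big(C_WLh^2(\zeta^2+U^{[l]})+\vartheta U^{[l]}\Big).$$

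The coefficient of $\Delta^{[l]}$ on the right is at most $C_W\delta^2\le\Omega_l/2$, so these terms can be absorbed. Also, $K\delta\ge K\eta L\ge1$, so $\Omega_l\ge\frac12$ for $l<K$. Hence

$$\frac1K\sum_{k<K}\Delta^{[k]}\le C\Big(\frac{R^2}{\eta K}+\frac{\eta\sigma^2}N\Big)+C_W\big(h^{3/2}L^{1/2}\sigma^2+Lh^2\zeta^2\big).\tag{18}$$

*Step 5: Passing to the weighted average.* By (4), $\tilde x^{[k]}=\mathbb E'z_{Y_0}^{[k-\tau_0]}$ for an auxiliary random pair $(Y_0,\tau_0)$ with $1\le\tau_0\le T$. Its law does not depend on $k$.

Fix $n$. Continue the chain, with $\tau_{i+1}=\tau_i+t_{Y_iY_{i+1}}$, until the first index $I\ge0$ with $Y_I=n$. Unrolling (3) gives

$$\tilde x^{[k]}=\mathbb E'x_n^{[k-\tau_I]}-h\,\mathbb E'\sum_{i=0}^Iq_{Y_i}g_{Y_i}^{[k-\tau_i]} .$$

We have $\mathbb E'I\le C_W$ and $\mathbb E'\tau_I\le C_WT$. In particular, the second term is a convolution of the gradients with a kernel of total mass at most $C_Wh$.

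Apply $D_n(x+y)\le2D_n(x)+L|y|^2$ and Jensen's inequality, then sum over $k$ and average over $n$. Rounds with $k-\tau_I<0$ each contribute $D_n(x_0)\le LR^2/2$. We obtain

$$\sum_{k<K}\big(\mathbb Ef(\tilde x^{[k]})-f(0)\big)\le2\sum_{k<K}\Delta^{[k]}+C_WTLR^2+C_WLh^2\sum_{k<K}(\zeta^2+U^{[k]}).$$

Since $hL\le c_W$, the middle term is at most $R^2/\eta$. The average error at $\tilde x^{[k]}$ thus also satisfies (18), with new constants.

To conclude, take $K=\lceil CR^2/(\eta\epsilon)\rceil$ and

$$\eta=\min\left\{\frac{cN\epsilon}{\sigma^2},\ \frac{c_W}T\Big(\frac\epsilon{\sigma^2\sqrt L}\Big)^{2/3},\ \frac{c_W}{T\zeta}\sqrt{\frac\epsilon L},\ \frac{c_W}{TL}\right\}.\qquad\blacksquare$$

## Appendix C. Proof of Theorem IV.2

*Part 1.* Put $\Lambda=38\kappa T^3/(\alpha\gamma)$, and assume $\eta L\Lambda\le\frac16$ and $hL\le c_W$. In particular, $\eta LT^3\le1$. Define

$$\Gamma=\sum_{k<K}\mathbb E|\nabla f(\tilde x^{[k]})|^2,\qquad\Xi=L^2\sum_{k<K}\mathbb E\|x^{[k]}-\tilde x^{[k]}\mathbf 1\|^2 .$$

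Applying smoothness along (5) and summing gives the usual descent inequality

$$\Gamma\le\frac{2F_0}\eta+\Xi+\frac{K\eta L\sigma^2}N.\tag{19}$$

To bound $\Xi$, split $g=u+e+b$, where $e_n^{[k]}=g_n^{[k]}-\nabla f_n(x_n^{[k]})$ and

$$u_n^{[k]}=\nabla f(\tilde x^{[k]})+\nabla f_n(x_n^{[k]})-\nabla f_n(\tilde x^{[k]}),\qquad b_n^{[k]}=\nabla f_n(\tilde x^{[k]})-\nabla f(\tilde x^{[k]}).$$

We feed each part into (7) and bound the expected sum of squared output norms over $k<K$. The filter is causal, so inputs from Round $K$ onward may be changed freely.

For $u$, truncate the input at $K$. Parseval's identity and Lemma A.2(a) give the bound $2\eta^2\Lambda^2(\Gamma+\Xi)$.

For $e$, orthogonality of martingale differences and Lemma A.2(c) give the bound $C_Wh^2TK\sigma^2$.

For $b$, the constant input $b^{[0]}$ contributes at most $C_Wh^2K\zeta^2$ by Lemma A.1. Reflect the remainder $b^{[k]}-b^{[0]}$ about Round $K-1$, and set it to zero after Round $2K-2$. This sequence starts and ends at zero. Parseval's identity and Lemma A.2(b) bound its contribution by

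$$C_Wh^2\Big(K\zeta^2+T^6\sum_{k<K-1}\mathbb E\|b^{[k+1]}-b^{[k]}\|^2\Big).$$

By smoothness and (5), the last sum is at most $\eta^2L^2(2\Gamma+2\Xi+K\sigma^2/N)$.

Adding the three parts and using $\eta LT^3\le1$ gives

$$\Xi\le\big(6\eta^2L^2\Lambda^2+C_Wh^2L^2\big)(\Gamma+\Xi)+C_WKh^2L^2(\zeta^2+T\sigma^2).$$

The first bracket is at most $1/3$. Hence $\Xi\le\Gamma/2+C_WKh^2L^2(\zeta^2+T\sigma^2)$, and (19) yields

$$\frac\Gamma K\le\frac{4F_0}{\eta K}+\frac{2\eta L\sigma^2}N+C_W\eta^2L^2\big(T^2\zeta^2+T^3\sigma^2\big).$$

Take the largest admissible $\eta$ for which each of the last two terms is at most $\epsilon/3$, and put $K=\lceil12F_0/(\eta\epsilon)\rceil$. This proves Part 1.

*Part 2.* This is Lemma A.3 with $\epsilon'=\epsilon/L$ and $R^2=F_0/L$.

*Part 3.* Let $(\eta,K)$ succeed, and take a wave from Proposition III.2. By Lemma A.3(b), $hL\le16N/\alpha$.

Suppose that $hL\ge C_0a$, and apply Lemma A.4 with $g_0=10\sqrt\epsilon$. The conditions on $\epsilon$ place the resulting problem in the class of Assumption 2. When the $f_n$ are identical, no condition on $\zeta$ is needed. By (4), $|\nabla f(\tilde x^{[k]})|^2\ge g_0^2/64>\epsilon$ for every $k$, which contradicts success.

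Therefore $hL<C_0a$, and Lemma A.3(a) gives

$$K\ge\frac{F_0}{8\eta\epsilon}>\frac{\mu}{8C_0a}\cdot\frac{LF_0}\epsilon .$$

The wave in Proposition III.2(1) has $\mu/a\ge c_WT^3$. On a ring, $\mu\ge T/2$, so the wave in Proposition III.2(2) has $\mu/a\ge cT^3/(\alpha\gamma)$. ∎
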